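# Finite-Memory System Level Synthesis: A Threshold at Half Actuation for Generic Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the closed-loop maps of a discrete-time system can be made to depend on the last $N$ disturbances only. For controllable linear systems this can be done exactly, a fact that underlies finite impulse response System Level Synthesis (SLS). We determine the order of the optimal error for generic nonlinear systems with $n$ states and $m$ inputs. Here, generic means almost every control-affine polynomial perturbation, of high enough degree, of a given analytic time-invariant system. Disturbances act on all states and have a fixed small amplitude, and the closed-loop maps are bounded and may be time-varying. The optimal error is zero if $m\ge n$, it is $\exp(-e^{\Theta(N)})$ if $n/2\le m<n$, and it is $e^{-\Theta(N)}$ if $m<n/2$. The same orders govern the smallest residual that operators with memory $N$ can leave in the SLS equation. The doubly exponential decay is attained by periodic controllers whose gain and admissible disturbance amplitude do not depend on $N$.

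## I. Introduction

System Level Synthesis (SLS) designs the maps from disturbances to states and inputs, and then recovers the controller from them [2]. For linear systems, the design becomes finite-dimensional when these maps are given a Finite Impulse Response (FIR). Controllability guarantees that FIR maps are achievable: each disturbance is steered to zero separately, and the responses add up.

For nonlinear systems the responses do not add up. The effect of an old disturbance depends on the newer ones, which the controller cannot anticipate. Controllability therefore no longer tells us whether the past can be erased.

The literature has followed three routes. The first is to solve the SLS equation approximately. Ho [3] gives stability conditions in terms of the residual, and uses FIR maps computed from a linearization. The second is to assume full actuation, under which Conger et al. construct FIR controllers for polynomial systems [4] and for polynomial approximations of smooth ones [5]. Underactuation is listed as future work in [4]. The third is to give up finite memory. Furieri, Galimberti and Ferrari-Trecate [1] parametrize all stable closed-loop maps through a base controller and a free stable operator, and replace FIR models with recurrent networks; see [6]–[8] for later developments.

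Classical results approximate a *given* fading-memory operator by finite-memory ones [9]. In control, however, the operator is ours to choose. This raises a question that, to our knowledge, has not been addressed: *over all the closed-loop maps parametrized in [1], how fast can the past be forgotten?*

### A. Contributions

We answer this question for generic analytic systems, small disturbances and bounded, possibly time-varying, closed-loop maps. The answer depends on the numbers of inputs and states, with a threshold at $m=n/2$. To reach an error $\tau$, a generic underactuated system needs memory $\Theta(\log\log(1/\tau))$ if $2m\ge n$, and $\Theta(\log(1/\tau))$ otherwise.

The doubly exponential upper bound applies to every $C^2$ system with controllable linearization that passes a rank test on its second derivatives. The lower bounds hold for generic systems at every disturbance amplitude, and they cover all bounded maps, including discontinuous ones.

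**Notation.** We write $|\cdot|$ for the Euclidean norm and its induced norm, $\|\cdot\|_p$ for the $\ell_p$ norm of a sequence $\mathbf w=(w_0,w_1,\dots)$, and $e_j$ for the $j$-th unit vector. The set $\mathcal L_p$ consists of the causal operators that map $\ell_p$ into $\ell_p$. Points are *$\sigma$-separated* if their pairwise distances are at least $\sigma$, and $\#Y$ is the cardinality of $Y$.

## II. Problem Statement and Finite-Memory SLS

Let $n,m\ge1$, and consider the system

$$x_t=f(x_{t-1},u_{t-1})+w_t,\qquad x_0=w_0, \tag{1}$$

where $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is $C^2$ and $f(0,0)=0$. We set $z_t=(x_t,u_t)$, $A=f_x(0,0)$ and $B=f_u(0,0)$. The *predicted state* is $y_t=f(z_{t-1})$, with $y_0=0$. A causal state-feedback policy can compute $y_t$, and hence $w_t=x_t-y_t$, before it chooses $u_t$.

In operator form, (1) reads $\mathbf x=\mathbf F(\mathbf x,\mathbf u)+\mathbf w$. By [3, Thm. III.3], a causal operator $\mathbf\Psi=(\mathbf\Psi^x,\mathbf\Psi^u)$ is the closed-loop map $\mathbf w\mapsto\mathbf z$ of a causal policy if and only if

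$$\mathbf\Psi^x=\mathbf F(\mathbf\Psi)+\mathbf I. \tag{2}$$

Such operators are called *achievable*. Those that also lie in $\mathcal L_p$ form the set $\mathcal{CL}_p[\mathbf F]$ of [1].

Fix $\varepsilon,R>0$ and let $\mathcal W_\varepsilon=\{\mathbf w:\|\mathbf w\|_\infty\le\varepsilon\}$. We call $\mathbf\Psi$ *$R$-bounded* if $\|\mathbf\Psi(\mathbf w)\|_\infty\le R$ on $\mathcal W_\varepsilon$. For $N\ge1$, its *memory error* and its *residual* are

$$E_N(\mathbf\Psi)=\sup\big\{|\Psi_t(\mathbf w)-\Psi_t(\mathbf w')|:\ t\ge0,\ \mathbf w,\mathbf w'\in\mathcal W_\varepsilon,\ w_s=w'_s\text{ for }t-N<s\le t\big\},$$

$$\Delta(\mathbf\Psi)=\sup_{\mathbf w\in\mathcal W_\varepsilon}\|\mathbf\Psi^x(\mathbf w)-\mathbf F(\mathbf\Psi(\mathbf w))-\mathbf w\|_\infty .$$

An operator with $E_N(\mathbf\Psi)=0$ is a nonlinear, possibly time-varying, FIR map with memory $N$. One can enforce either achievability or finite memory, and minimize the violation of the other:

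$$E_N^\star=\inf\{E_N(\mathbf\Phi):\ \mathbf\Phi\text{ is achievable and }R\text{-bounded}\},$$

$$\Delta_N^\star=\inf\{\Delta(\mathbf\Psi):\ E_N(\mathbf\Psi)=0,\ \mathbf\Psi\text{ is }R\text{-bounded}\}.$$

The two problems are related. Given an achievable $R$-bounded $\mathbf\Phi$, define $\Psi_t$ by evaluating $\Phi_t$ after setting $w_s=0$ for $s\le t-N$. Then $\mathbf\Psi$ is $R$-bounded, has memory $N$, and is uniformly within $E_N(\mathbf\Phi)$ of $\mathbf\Phi$. If $\Lambda$ is a Lipschitz constant of $f$ on $\{|z|\le R\}$, it follows that

$$\Delta_N^\star\le(1+\Lambda)E_N^\star. \tag{3}$$

We will therefore bound $E_N^\star$ from above and $\Delta_N^\star$ from below.

## III. Main Result: The Threshold at Half Actuation

Fix a real-analytic $f_0:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ with $f_0(0,0)=0$, and an integer $D\ge(2n+1)^2$. Let $\mathcal Q$ be the finite-dimensional space of maps

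$$q(x,u)=g(x)+G(x)u,$$

where the entries of $g$ and $G$ are polynomials of degree at most $D$, and $g(0)=0$. "Almost every" refers to Lebesgue measure on $\mathcal Q$. The choice $f_0=0$ gives the control-affine polynomial systems.

Fast forgetting will rely on the following property.

**Definition 1 (Alignable system).** The map $f$ is *alignable* if there are $d\in\mathbb R^n$ and $\nu\in\mathbb R^m$ such that

$$Ad+B\nu=0,\qquad \operatorname{rank}[\,H\ \ B\,]=n,\qquad\text{where }H=\frac{\partial}{\partial u}\Big|_{u=0}\big(f_x(0,u)d+f_u(0,u)\nu\big).$$

The first condition says that, at the origin, a state deviation $d$ is cancelled to first order by an input deviation $\nu$. The second lets this cancellation survive when a disturbance moves the state, provided that we adjust both $\nu$ and the input $u$ around which we linearize. These are $2m$ unknowns for $n$ equations, so alignability requires $2m\ge n$.

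**Theorem 1.** For almost every $q\in\mathcal Q$, the system $f=f_0+q$ admits $\varepsilon_0,\gamma>0$ with the following property. For all $\varepsilon\in(0,\varepsilon_0]$ and $R\ge\gamma\varepsilon$ there are $c,C>0$ such that, for all sufficiently large $N$:

1. if $m\ge n$, then $E_N^\star=\Delta_N^\star=0$;
2. if $n/2\le m<n$, then $E_N^\star$ and $\Delta_N^\star$ lie between $\exp(-e^{CN})$ and $\exp(-e^{cN})$;
3. if $m<n/2$, then $E_N^\star$ and $\Delta_N^\star$ lie between $e^{-CN}$ and $e^{-cN}$.

*Proof.* The two main ingredients are Theorems 2 and 3, proved in Sections IV and V. The lower bounds follow from Theorem 3 and (3). By (3) again, it remains to bound $E_N^\star$ from above.

The pair $(A,B)$ is a translate of $(Dg(0),G(0))$. Hence, for almost every $q$, it is controllable, $A$ is invertible and $B$ has full rank.

*Point 1).* As $\operatorname{rank}B=n$, the implicit function theorem gives a $C^1$ feedback $k$ near the origin with $k(0)=0$ and $f(x,k(x))=0$. It yields $z_t=(w_t,k(w_t))$.

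*Point 2).* Take $\nu=e_1$ and $d=-A^{-1}B\nu\ne0$. For fixed $(A,B)$, the matrix $H$ equals a constant plus the derivative of $G$ at $0$ in the direction $d$. It is thus an affine function of $DG(0)$ onto $\mathbb R^{n\times m}$. Since $\operatorname{rank}B=m\ge n-m$, almost every $H$ satisfies $\operatorname{rank}[H\ B]=n$. By Fubini's theorem, $f$ is alignable for almost every $q$. For $N\ge6n$, Theorem 2 with $k=1$ and $P=\lfloor N/(6n)\rfloor$ gives

$$E_N^\star\le 2\cdot2^{-2^{\lfloor N/(6n)\rfloor}} .$$

*Point 3).* Choose $K_0$ with $(A+BK_0)^n=0$. In a suitable norm, $x\mapsto f(x,K_0x)$ is $\frac12$-Lipschitz on a ball around the origin. For small $\varepsilon$, the feedback $u=K_0x$ therefore keeps $|z_t|\le\gamma\varepsilon$ and has memory error $O(2^{-N})$. ∎

**Remark 1.** The lower bounds cannot hold for every system. Controllable linear systems have $E_n^\star=0$ for small $\varepsilon$, and so do the point-mass vehicles of [1], whose drag can be cancelled by the input.

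### A. Assigning the forgetting rate

We say that $\mathbf\Phi$ *forgets at rate* $\lambda$ if $E_N(\mathbf\Phi)=O(\lambda^N)$. For controllable linear systems, pole placement achieves any rate. The generic nonlinear counterpart is as follows.

**Corollary 1.** For almost every $q$, and for fixed $\varepsilon$ and $R$ as in Theorem 1, every rate $\lambda>0$ is attained by some achievable $R$-bounded map if and only if $2m\ge n$.

*Proof.* If $m\ge n$, the feedback of point 1) has memory one. If $n/2\le m<n$, then (5) below, with $k=\lfloor N/(3nP)\rfloor-1$, gives the rate $2^{-(2^P-1)/(3nP)}$. This tends to zero as $P\to\infty$. If $m<n/2$, point 3) excludes every $\lambda<e^{-C}$. ∎

## IV. A Controller with Doubly Exponential Forgetting

**Theorem 2.** Let $f$ be $C^2$ and alignable, and let $(A,B)$ be controllable. There are $\varepsilon_0,\gamma>0$ such that, for every integer $P\ge1$, some $3nP$-periodic dynamic controller has a closed-loop map $\mathbf\Phi$ with

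$$\|\mathbf\Phi(\mathbf w)\|_p\le\gamma\|\mathbf w\|_p\qquad\text{for all }\mathbf w\in\mathcal W_{\varepsilon_0},\ p\in[1,\infty], \tag{4}$$

$$E_N(\mathbf\Phi)\le2^{-k(2^P-1)}\qquad\text{for all }\varepsilon\le\varepsilon_0,\text{ integers }k\ge1,\ N\ge3nP(k+1). \tag{5}$$

The controller simulates a virtual copy of (1), which is driven by the reconstructed disturbances and is periodically reset to zero. The copy thus knows nothing of the distant past. Its inputs are chosen so that the plant can converge to it quadratically, whatever the disturbances do.

### A. One block squares the tracking error

Consider the equation

$$f_x(x,\mu)\,\xi+f_u(x,\mu)\,\eta=0. \tag{6}$$

Its left side is $C^1$ and vanishes at $(x,\xi,\mu,\eta)=(0,d,0,\nu)$. There, its derivative in $(\mu,\eta)$ is the surjective matrix $[H\ B]$. The implicit function theorem gives $C^1$ solutions $\mu(x,\xi)$ and $\eta(x,\xi)$ near $(0,d)$, with $\mu(0,d)=0$ and $\eta(0,d)=\nu$.

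A *block* consists of $L=3n$ steps, indexed by $s=0,\dots,L-1$. Fix $K_0$ with $(A+BK_0)^n=0$. For $j=1,\dots,n$, let $s_j=n+j-1$. By controllability, we can fix inputs $\nu^j_0,\dots,\nu^j_{s_j-1}$ that steer the linear system $(A,B)$ from $e_j$ to $d$ in $s_j$ steps.

The virtual copy starts the block at $\bar y_0$ and evolves as

$$\bar x_s=\bar y_s+w_s,\qquad \bar z_s=(\bar x_s,\bar u_s),\qquad\bar y_{s+1}=f(\bar z_s).$$

It also propagates $n$ sensitivity vectors,

$$\xi_0^j=e_j,\qquad \xi^j_{s+1}=f_x(\bar z_s)\xi^j_s+f_u(\bar z_s)\nu_s^j. \tag{7}$$

The remaining inputs are

$$\bar u_s=\begin{cases}0,&s<n,\\ \mu(\bar x_s,\xi_s^j),&s=s_j,\\ K_0\bar x_s,&s\ge2n,\end{cases}\qquad\qquad \nu_s^j=\begin{cases}\eta(\bar x_s,\xi^j_s),&s=s_j,\\0,&s>s_j.\end{cases}$$

Let $\delta=y_0-\bar y_0$ be the tracking error at the start of the block, with entries $\delta^j$. The plant receives the input

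$$u_s=\bar u_s+\sum_{j=1}^n\delta^j\nu_s^j. \tag{8}$$

This rule is causal, and neither the virtual copy nor its sensitivities depend on $\delta$. For fixed $\bar y_0$ and disturbances, write $T(\delta)=y_L-\bar y_L$. Let $w^*=\max_{s<L}|w_s|$.

**Lemma 1.** There are $C\ge1$ and $\rho\in(0,\frac1{2C}]$ such that, whenever $|\bar y_0|,|\delta|,w^*\le\rho$, the block is well defined and

1. $|\bar z_s|\le C(|\bar y_0|+w^*)$ and $|\bar y_L|\le\frac12|\bar y_0|+Cw^*$;
2. the map $\delta\mapsto z_s-\bar z_s$ vanishes at $0$ and is $C$-Lipschitz;
3. $T(0)=0$ and $|DT(\delta)|\le C|\delta|$.

*Proof.* Suppose first that the data $(\bar y_0,w_0,\dots,w_{L-1})$ are zero. By induction on $s$, we have $\bar z_s=0$ and $\xi^j_{s_j}=d$, so $\mu$ and $\eta$ are evaluated only at $(0,d)$. Hence, on a compact ball around zero, the quantities $\bar z_s,\bar y_L,\xi^j_s,\nu^j_s$ are well-defined $C^1$ functions of the data.

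At zero data, the last $n$ steps contribute the factor $(A+BK_0)^n=0$ to $\partial\bar y_L/\partial\bar y_0$. On a smaller ball this derivative has norm at most $\frac12$. The mean value inequality now gives 1).

For $\delta=0$ the plant coincides with the copy. Since $f$ is $C^2$ and (8) is affine in $\delta$ with bounded coefficients, the first and second derivatives of $z_s$ and $y_L$ in $\delta$ are bounded for $|\delta|\le1$, uniformly in the data. This gives 2).

At $\delta=0$, the derivative $\partial y_s/\partial\delta^j$ obeys (7), so it equals $\xi^j_s$. By (6), $\xi^j_{s_j+1}=0$. As $\nu^j_s=0$ for $s>s_j$, we obtain $\xi^j_L=0$ for all $j$. Thus $DT(0)=0$, and 3) follows from the bound on second derivatives. Finally, decrease $\rho$ so that $C\rho\le\frac12$. ∎

### B. Chaining the blocks

*Proof of Theorem 2.* Divide time into *epochs* of $P$ blocks. Set $\bar y=0$ at the start of each epoch, and carry $\bar y$ from block to block within it. Let $\varepsilon_0=\rho/(2C)$.

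We first prove (4). Let $V_b=|\bar y|+|y-\bar y|$ at the start of block $b$, and let $w_b^*$ be the largest disturbance norm in that block. A reset replaces this sum with $|y|$, so it cannot increase it. Lemma 1 gives $|T(\delta)|\le\frac12|\delta|$. Therefore, as long as $V_b\le\rho$,

$$V_{b+1}\le\tfrac12V_b+Cw_b^*,\qquad V_0=0 .$$

By induction, $V_b\le\rho$ for all $b$ when $\mathbf w\in\mathcal W_{\varepsilon_0}$, so every block is well defined. The same recursion gives $\|(V_b)\|_p\le2C\|\mathbf w\|_p$. Within block $b$ we have $|z_t|\le C(V_b+w_b^*)$. Hence (4) holds with $\gamma=LC(2C+1)$.

We now prove (5). Fix the disturbances of one epoch. They determine the virtual trajectory and the block maps $T_0,\dots,T_{P-1}$. If the plant enters the epoch with predicted state $y$, it leaves with

$$\bar y_{\rm end}+T_{P-1}\circ\dots\circ T_0(y), \tag{9}$$

where $\bar y_{\rm end}$ does not depend on $y$. Set $\rho_0=\rho$ and $\rho_{i+1}=C\rho_i^2$, so that $C\rho_i\le2^{-2^i}$. By Lemma 1, $T_i$ maps the ball of radius $\rho_i$ into the ball of radius $\rho_{i+1}$, with Lipschitz constant $C\rho_i$. On $\{|y|\le\rho\}$, the map (9) thus has Lipschitz constant at most

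$$\prod_{i=0}^{P-1}2^{-2^i}=2^{-(2^P-1)}.$$

Let $\mathbf w,\mathbf w'\in\mathcal W_{\varepsilon_0}$ agree for $t-N<s\le t$, with $N\ge LP(k+1)$. If this window reaches time $0$, then $z_t=z_t'$. Otherwise it contains the current epoch up to time $t$, and the $k$ epochs before it. At the start of these $k$ epochs, the two predicted states differ by at most $2\rho$. At the start of the current epoch, they differ by at most $2\rho\,2^{-k(2^P-1)}$. By points 2) and 3) of Lemma 1, $z_t$ is a $C$-Lipschitz function of this last predicted state. Since $2C\rho\le1$, (5) follows. ∎

Only the clock of this controller depends on $P$. Its other states and its computations per step do not.

The controller also fits within the parametrization of [1]. There, a base controller $\mathbf K'$ is called *$\ell_p$-IS stabilizing* if $\mathbf u=\mathbf K'(\mathbf x)+\mathbf v$ yields $\mathbf z\in\ell_p$ for all $\mathbf w,\mathbf v\in\ell_p$. If also $\mathbf K'\in\mathcal L_p$, then [1, Thm. 2] states that each element of $\mathcal{CL}_p[\mathbf F]$ is achieved by $\mathbf u=\mathbf K'(\mathbf x)+\mathcal M(\mathbf w)$ for some $\mathcal M\in\mathcal L_p$.

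**Corollary 2.** If an $\ell_p$-IS stabilizing $\mathbf K'$ exists, each map of Theorem 2 agrees on $\mathcal W_{\varepsilon_0}$ with an element of $\mathcal{CL}_p[\mathbf F]$.

*Proof.* Run the controller above until the first time that $|w_t|>\varepsilon_0$, and apply $\mathbf K'(\mathbf x)$ from then on. Let $\mathbf w\in\ell_p$. If no switch occurs, then $\mathbf z\in\ell_p$ by (4). Otherwise $\mathbf v=\mathbf u-\mathbf K'(\mathbf x)$ has finite support, and again $\mathbf z\in\ell_p$. ∎

**Remark 2.** Choosing a reference trajectory for the sake of its linearization is the idea of Coron's return method [10]. Newton-type schemes that bring two trajectories together appear in the coupling arguments of Kuksin, Nersesyan and Shirikyan [11], where the correction may use the noise over a whole time interval. Here the correction must be causal. This is what makes (6) necessary in our construction and produces the threshold $2m\ge n$.

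## V. Lower Bounds for All Bounded Maps

**Theorem 3.** Let $m<n$. For almost every $q\in\mathcal Q$, and for all $\varepsilon,R>0$, there is $C>0$ such that $f=f_0+q$ satisfies $\Delta_N^\star\ge\exp(-e^{CN})$ for all $N\ge1$. If $2m<n$, it satisfies $\Delta_N^\star\ge e^{-CN}$ for all $N\ge 1$.

Since $\Delta_N^\star$ is nondecreasing in $\varepsilon$, it suffices to treat the countably many values $\varepsilon=1,\frac12,\frac13,\dots$ We fix one of them. Let $r=2n+1$, and fix distinct *probes* $\omega_1,\dots,\omega_r\in\mathbb R^n$ with $|\omega_i|\le\varepsilon/2$. Let $\theta$ be their smallest pairwise distance. We will show that, at each step, one of these $r$ disturbance values prevents the controller from merging trajectories.

We use three standard facts.

**(F1) Dimension count.** Let $Z$ be a smooth manifold with $\dim Z<k$. Let $\Gamma:Z\times\mathcal Q\to\mathbb R^k$ be smooth, and suppose that $\Gamma(\zeta,\cdot)$ is affine and onto for every $\zeta\in Z$. Then $\Gamma(\cdot,q)$ has no zero for almost every $q$. Indeed, $\Gamma^{-1}(0)$ is a manifold of dimension less than $\dim\mathcal Q$, so its projection to $\mathcal Q$ is a null set. Counts of this kind are familiar from embedding theorems [12] and from generic identifiability [13].

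**(F2) Interpolation.** Since $D\ge r^2$, a polynomial of degree at most $D$ can take prescribed values at any $r^2$ distinct points. It can also take prescribed values and gradients at any $r$ distinct points. For $g$ we will prescribe only differences and gradients, so the constraint $g(0)=0$ is met by subtracting a constant.

**(F3) Łojasiewicz inequality** [14, Thm. 6.4]. Let $\varphi,\psi\ge0$ be real-analytic, and let $X$ be a compact semialgebraic set on which $\varphi=0$ implies $\psi=0$. Then $\varphi\ge c\,\psi^\beta$ on $X$ for some $c,\beta>0$.

### A. With fewer than $n$ inputs, large sets cannot be merged

**Lemma 2.** Let $m<n$. For almost every $q$ and every $S>0$, there are integers $\kappa\ge2$ and $\alpha\ge1$ with the following property. Let $0<\sigma\le\frac12$, let $Y\subset\{|y|\le S\}$ be finite and $\sigma$-separated, and let $|u_{y,i}|\le S$ for $y\in Y$ and $i\le r$. Then there are an index $i$ and a subset $Y'\subset Y$ such that $\#Y'\ge(\#Y/\kappa)^{1/r}$ and the points $f(y+\omega_i,u_{y,i})$, $y\in Y'$, are $\sigma^\alpha$-separated.

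*Proof.* Consider the equations

$$f(y_j+\omega_i,u_{ij})-f(y_1+\omega_i,u_{i1})=0,\qquad1\le i\le r,\quad2\le j\le r. \tag{10}$$

Let $Z$ be the open set of all $(y_j,u_{ij})$ with $0<|y_j-y_l|<\theta$ for $j\ne l$. On $Z$, the $r^2$ points $y_j+\omega_i$ are distinct. By (F2), varying $g$ gives the left sides of (10) arbitrary values. The number of scalar equations exceeds $\dim Z$ by

$$nr(r-1)-nr-mr^2=r\big(r(n-m)-2n\big)>0 .$$

By (F1), for almost every $q$, (10) has no solution in $Z$. Fix such a $q$.

Let $X$ be the compact set where $|y_j|,|u_{ij}|\le S$ and $|y_j-y_l|\le\theta/2$. Let $\varphi$ be the sum of the squared norms of the left sides of (10), and let $\psi=\prod_{j<l}|y_j-y_l|^2$. On $X$, $\varphi=0$ implies $\psi=0$. By (F3), $\varphi\ge c\,\sigma^{\beta r(r-1)}$ at all points of $X$ whose $y_j$ are $\sigma$-separated. We can therefore choose $\alpha$ so that, at these points and for every $\sigma\le\frac12$,

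$$\varphi>4r^2\sigma^{2\alpha}. \tag{11}$$

Call $f(y+\omega_i,u_{y,i})$ the *$i$-th image* of $y$. For each $i$, choose a maximal subset $Y_i\subset Y$ whose $i$-th images are $\sigma^\alpha$-separated. Partition $\{|y|\le S\}$ into $J$ cells of diameter at most $\theta/2$. Label each $y\in Y$ with its cell and, for each $i$, with an element of $Y_i$ whose $i$-th image is within $\sigma^\alpha$ of that of $y$.

If $r$ points shared a label, they would give a point of $X$ with $\varphi\le r^2(2\sigma^\alpha)^2$, contradicting (11). Hence $\#Y\le rJ\prod_i\#Y_i$. Take $\kappa=rJ$, and let $Y'$ be the largest $Y_i$. ∎

### B. With fewer than $n/2$ inputs, even pairs cannot be merged

**Lemma 3.** Let $2m<n$. For almost every $q$ and every $S>0$, there is $\lambda\in(0,\frac12]$ such that

$$\max_{i\le r}|f(y'+\omega_i,u_i')-f(y+\omega_i,u_i)|\ge\lambda|y'-y| \tag{12}$$

whenever $y,y',u_i,u_i'$ all have norm at most $S$.

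*Proof.* Define the smooth divided difference

$$\Gamma(z,s,\zeta)=\int_0^1Df(z+\tau s\zeta)\,\zeta\,d\tau,$$

which equals $(f(z+s\zeta)-f(z))/s$ for $s\ne0$. Suppose that, for some $S$, no $\lambda$ works. Then there is a bounded sequence with $y'\ne y$ along which the left side of (12), divided by $|y'-y|$, tends to zero. Write

$$y'-y=\sigma\hat y,\qquad(y'-y,\ u_i'-u_i)=s_i\,(a_i\hat y,\ b_i),$$

with $|\hat y|=1$, $a_i^2+|b_i|^2=1$ and $s_i\ge\sigma>0$. Passing to a convergent subsequence, we obtain a solution of

$$\Gamma\big((y+\omega_i,u_i),\,s_i,\,(a_i\hat y,b_i)\big)=0,\qquad i=1,\dots,r, \tag{13}$$

in which $s_ia_i=\sigma$ and $s_i,a_i\ge0$ for all $i$. We show that, for almost every $q$, no such solution exists.

The variables $(y,\hat y,\sigma,u_i,s_i,a_i,b_i)$ lie in one of finitely many manifolds. On the first, $\sigma>0$, $a_i>0$ and $s_i=\sigma/a_i$. On each of the others, $\sigma=0$, and every index is of one of two types: either $a_i=0$, or $a_i>0$ and $s_i=0$. In all cases each index contributes $2m$ dimensions. The total dimension is thus at most $2n+2mr$, which is less than $nr$. By (F1), it remains to check that varying $q$ gives the $r$ expressions in (13) arbitrary values.

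Let $\sigma>0$. The contribution of $g$ to the $i$-th expression is

$$\big(g(y+\omega_i+\sigma\hat y)-g(y+\omega_i)\big)/s_i .$$

Order the probes so that $\hat y^{\mathsf T}\omega_i$ is nondecreasing. Then $y+\omega_i+\sigma\hat y$ differs from $y+\omega_l$ for $l\le i$, and from $y+\omega_l+\sigma\hat y$ for $l<i$. The $r$ differences can therefore be assigned one after another, and (F2) provides $g$.

Let $\sigma=0$. If $a_i=0$, the contribution of $q$ is $G(y+\omega_i)b_i$ with $|b_i|=1$. We assign these expressions by choosing $G$. For the other indices, the contribution is $a_iDg(y+\omega_i)\hat y$ plus a term that involves only $G$. We assign these by choosing $g$, which does not affect the first group. ∎

### C. Keeping the trajectories apart

*Proof of Theorem 3.* Let $q$ be as in Lemma 2 and, if $2m<n$, as in Lemma 3. Let $\mathbf\Psi$ be $R$-bounded with memory $N$, and set $\Delta=\Delta(\mathbf\Psi)$. Choose $S\ge\max\{1,R,\max_{|z|\le R}|f(z)|\}$, and let $\Lambda\ge1$ be a Lipschitz constant of $f$ on $\{|z|\le3S\}$.

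For $|a|\le\varepsilon/2$ and indices $i_0,\dots,i_N$, consider

$$\mathbf w^a=(a+\omega_{i_0},\ \omega_{i_1},\ \dots,\ \omega_{i_N},\ 0,\ 0,\dots)\in\mathcal W_\varepsilon .$$

Set $y_0^a=a$ and $y^a_{t+1}=f(\Psi_t(\mathbf w^a))$. By causality, $y_t^a$ depends only on $a$ and $i_0,\dots,i_{t-1}$. Given these, let $u^a_{t,i}$ be the value of $\Psi^u_t(\mathbf w^a)$ when $i_t=i$. All these vectors have norm at most $S$.

For $t\le N$, the definition of the residual gives $|\Psi_t^x(\mathbf w^a)-y_t^a-\omega_{i_t}|\le\Delta$. Hence

$$\big|y^a_{t+1}-f(y_t^a+\omega_{i_t},u^a_{t,i_t})\big|\le\Lambda\Delta. \tag{14}$$

On the other hand, $\Psi_N$ does not depend on $w_0$, so

$$y^a_{N+1}\text{ does not depend on }a. \tag{15}$$

We now choose $i_0,\dots,i_N$ one at a time.

*The case $2m<n$.* Take $a=\pm\frac\varepsilon2e_1$, and let $\ell_t$ be the distance between the two points $y_t^a$. At each step, choose $i_t$ to attain the maximum in (12). By (14), $\ell_{t+1}\ge\lambda\ell_t-2\Lambda\Delta$, with $\ell_0=\varepsilon$. Using (15) and $\lambda\le\frac12$, we obtain

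$$0=\ell_{N+1}\ge\lambda^{N+1}\varepsilon-4\Lambda\Delta .$$

This is the exponential bound.

*The case $m<n$.* For $0\le t\le N+1$, set

$$M_t=\kappa^{2(2r)^{N+1-t}},\qquad\sigma_t=(\varepsilon/M_0)^{(\alpha+1)^t}.$$

Then $\sigma_t\le\frac12$ and, for $t\le N$, $(M_t/\kappa)^{1/r}\ge M_t^{1/(2r)}=M_{t+1}$. Suppose that $2\Lambda\Delta\le\sigma_{N+1}$. We claim that the indices can be chosen so that, for each $t\le N+1$, at least $M_t$ of the points $y_t^a$ are $\sigma_t$-separated.

For $t=0$, take $M_0$ equally spaced values of $a$ from $-\frac\varepsilon2e_1$ to $\frac\varepsilon2e_1$. If the claim holds at time $t\le N$, Lemma 2 provides an index $i_t$ and at least $M_{t+1}$ points whose images are $\sigma_t^\alpha$-separated. By (14), the corresponding points $y_{t+1}^a$ have pairwise distances at least

$$\sigma_t^\alpha-2\Lambda\Delta\ \ge\ \sigma_t^\alpha-\sigma_t^{\alpha+1}\ \ge\ \sigma_t^{\alpha+1}=\sigma_{t+1}.$$

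This proves the claim. At $t=N+1$ it contradicts (15), because $M_{N+1}\ge2$. Therefore $\Delta>\sigma_{N+1}/(2\Lambda)$. Finally,

$$\log\frac1{\sigma_{N+1}}=(\alpha+1)^{N+1}\Big(2(2r)^{N+1}\log\kappa+\log\frac1\varepsilon\Big)$$

grows at most exponentially in $N$, which gives the doubly exponential bound. ∎

## VI. An Example

Consider a unicycle that follows a straight line at speed $v\ne0$. Let $x^1,x^2$ be its position errors and $x^3$ its heading error. The inputs are the speed correction $u^1$ and the turning rate $u^2$. Euler discretization with step $h>0$ gives

$$f(x,u)=\begin{bmatrix}x^1+h(v+u^1)\cos x^3-hv\\x^2+h(v+u^1)\sin x^3\\x^3+hu^2\end{bmatrix}.$$

Here $n=3$ and $m=2$. The matrices $A=I+hv\,e_2e_3^{\mathsf T}$ and $B=h[e_1\ e_3]$ form a controllable pair. For $d=(0,-hv,1)$ and $\nu=(0,-1/h)$, we have $Ad+B\nu=0$ and $H=h[e_2\ 0]$. The system is thus alignable, and (6) is solved by

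$$\mu=\Big(\frac{\xi^1\sin x^3-\xi^2\cos x^3}{h\,\xi^3}-v,\ 0\Big),\qquad\eta=-\frac1h\big(\xi^1\cos x^3+\xi^2\sin x^3,\ \xi^3\big),$$

where superscripts denote entries. Geometrically, the virtual vehicle selects its speed so as to land where its heading line crosses that of a slightly perturbed vehicle. By Theorem 2, for small disturbances, memory $N=18P$ suffices for an error of at most $2\cdot2^{-2^P}$.

## VII. Conclusions

For generic analytic systems under small disturbances, the best FIR accuracy of bounded closed-loop maps falls into three regimes. Full actuation makes the error zero. With fewer than $n$ but at least $n/2$ inputs, the error is positive but doubly exponentially small in the memory. With fewer than $n/2$ inputs, no policy with bounded closed-loop maps forgets faster than exponentially, whatever base controller and network it uses.

Two questions remain open. The constants $c$ and $C$ in Theorem 1 are not matched. Moreover, our fast controller uses a clock whose period grows with $N$, and we do not know the optimal order for time-invariant maps when $n/2\le m<n$.
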